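# Pointing consensus with target-independent couplings for Delaunay graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pointing consensus scheme of Trinh, Zelazo, Tran and Ahn, the followers need new relative angles whenever the target changes. This paper asks whether fixed functions of the heading differences can replace these set points. For agents in the plane, no four of them on a circle or a line, we give an explicit law of this kind on the Delaunay graph. If the natural neighbors of the target point at it, all other headings converge to it exponentially from every state at which the law is defined. Sufficiently small errors of these leaders are not amplified. On an open set of targets, no exact frame-free protocol can avoid amplification without these leaders. Moreover, ours is the only continuous pairwise law that serves every target with these leaders, up to one gain per agent. For acyclic graphs and targets near a generic point, three in-neighbors per follower are necessary and sufficient, and convergence can be made almost global.

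## I. INTRODUCTION

A useful feature of consensus algorithms is that the interaction between the agents does not depend on the value to be agreed upon. When the leaders change their state, the same couplings carry the rest of the network along.

Pointing consensus, in which cameras or antennas at different locations must aim at one point, appears to lack this feature. Because of parallax, the correct headings differ from each other, and their differences vary with the target.

Earlier work handles parallax in three ways. The controllers of [2], [3] require collinear agents. The scheme of [1] allows general planar positions and exchanges only headings, but it assigns to each edge a desired angle computed from the target. Later schemes add estimators, either of the positions and a Fermat–Weber point [4] or of an external target [5]. In [5], two agents sense the target, and every agent knows its position in a common frame and exchanges estimates of the target's coordinates.

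This paper keeps the memoryless pairwise structure of [1], but requires the couplings to be chosen before the target is known. We assume that no four agents lie on a circle or a line. Firstly, we construct one network with $3n-6$ edges that serves every target, provided that the natural neighbors of the target act as leaders. The followers converge exponentially from every state at which the law is defined, and small leader errors are not amplified (Theorem 1). Secondly, we show that on an open set of targets, every exact, frame-free, non-amplifying protocol needs these leaders (Theorem 2). Thirdly, among continuous pairwise laws that serve every target with these leaders, both the graph and the couplings are forced, up to gains (Theorem 3). Finally, for targets near a generic point, we determine which acyclic graphs can work without set points (Theorem 4). Compared with [5], we use more leaders, but the followers need no estimator and no common frame.

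Our tools come from geometry. The potential behind the law is the hyperbolic volume functional of Rivin [6], whose concavity and critical point equation are known from circle patterns [7], [9]. Rotation angles at the vertices of such patterns appear in [8]. Our uniqueness argument adapts Abel's elimination method and the classical description of functional relations among pencils of lines [10]. The link between monotone couplings and convex optimization is also known [13]. The contribution here is to show that these objects solve the pointing problem, with the fewest leaders and uniquely in the senses above.

Section II formulates the problem. Section III presents the law, its analysis and a discussion. Section IV gives two examples, and Section V concludes.

### A. Notations and Preliminaries

We identify the plane with $\mathbb C$ and take angles in $\mathbb S=\mathbb R/2\pi\mathbb Z$. Lines count as circles through $\infty$. The in-neighbors of vertex $i$ form the set $\mathcal N_i$.

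Let $\mathcal H$ be the space of functions $h(\zeta)=A|\zeta|^2+\operatorname{Re}(B\zeta)+C$, with $A,C\in\mathbb R$ and $B\in\mathbb C$. Every circle is the zero set of such a function. Expanding $h$ about a point gives the following fact.

**Inversion at $o$.** The map $h\mapsto h(\zeta)/|\zeta-o|^2$ is a sign-preserving bijection from $\{h\in\mathcal H:h(o)=0\}$ onto the real affine functions of $1/(\zeta-o)$.

## II. PROBLEM FORMULATION

Agent $i\in\{1,\dots,n\}$ has a fixed position $p_i\in\mathbb C$ and a heading $\theta_i\in\mathbb S$. A *target* is a point $z\in\mathbb C\setminus\{p_1,\dots,p_n\}$. Put
$$\theta_i^*(z)=\arg(z-p_i),\qquad \alpha_{ij}(z)=\theta_j^*(z)-\theta_i^*(z)=\arg\frac{z-p_j}{z-p_i}.$$
The *error* of agent $i$ is $\theta_i-\theta_i^*(z)$. In this notation, the follower law of [1] is
$$\dot\theta_i=\sum_{j\in\mathcal N_i}\sin\big(\theta_j-\theta_i-\alpha_{ij}(z)\big).$$

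### A. The pointing consensus problem without set points

A set $\mathcal L$ of leaders is aimed at the target externally. The other agents are followers and obey
$$\dot\theta_i=\sum_{j\in\mathcal N_i}F_{ij}(\theta_j-\theta_i).\tag{1}$$
Each coupling $F_{ij}$ is a real function on an open subset of $\mathbb S$. It may depend on the positions, but not on $z$. Absent couplings are set to zero. We call agent $i$ *balanced at $z$* if the right side of (1) is defined and vanishes at $\theta=\theta^*(z)$.

**Assumption II.1.** There are $n\ge4$ agents at distinct positions, and no four lie on a circle.

Agent $i$ is a *natural neighbor* of $z$ if some circle through $z$ and $p_i$ has all agents on one closed side. Equivalently, some nonzero $h\in\mathcal H$ vanishes at $z$ and $p_i$ and is nonnegative at every agent. For $z$ interior to the convex hull of the agents, this is Sibson's notion [11]. We write $\mathcal L(z)$ for the set of natural neighbors, and $\mathcal L(\Omega)=\bigcup_{z\in\Omega}\mathcal L(z)$.

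**Problem II.1.** Under Assumption II.1, find a graph and couplings for which (1) steers the followers to whichever target the leaders point at. Determine which leaders are needed and which couplings are possible.

## III. MAIN RESULTS

### A. The proposed control law

Lift agent $i$ to $(p_i,|p_i|^2)\in\mathbb R^3$. By Assumption II.1, the convex hull of these points is a polytope with $n$ vertices and triangular faces. We call its edge graph the *Delaunay graph* $\mathcal G_D$. It has $3n-6$ edges and combines the nearest-point and farthest-point Delaunay triangulations [12]. A triple is a face exactly when some $h\in\mathcal H$ vanishes on it and is positive at all other agents.

An edge $ij$ lies in two faces $ijk$ and $ijl$. The angles $\alpha_{ij}(p_k)$ and $\alpha_{ij}(p_l)$ differ modulo $\pi$, since the four agents are not on a circle. Let
$$I_{ij}=(a_{ij},\,a_{ij}+\phi_{ij}),\qquad 0<\phi_{ij}<\pi,$$
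be the shorter open arc between these angles. On this arc define
$$f_{ij}(a_{ij}+x)=\log\frac{\sin x}{\sin(\phi_{ij}-x)},\qquad 0<x<\phi_{ij}.$$
The proposed follower law is
$$\dot\theta_i=\sum_{j:\ ij\in\mathcal G_D}f_{ij}(\theta_j-\theta_i).\tag{2}$$
Each edge thus stores two constants, computed once from four positions. A state is *admissible* if (2) is defined there for every follower.

Since $I_{ji}=-I_{ij}$, we have $f_{ji}(-\alpha)=-f_{ij}(\alpha)$. Also, $f_{ij}$ increases from $-\infty$ to $+\infty$, with
$$f_{ij}'(a_{ij}+x)=\frac{\sin\phi_{ij}}{\sin x\,\sin(\phi_{ij}-x)}\ \ge\ \kappa_{ij}:=2\cot\frac{\phi_{ij}}2>0.\tag{3}$$

**Remark III.1.** Let $\Lambda(x)=-\int_0^x\log|2\sin s|\,ds$ be the Lobachevsky function. Then (2) is gradient ascent for $\sum\Lambda(\theta_j-\theta_i-a_{ij})$, summed over both orientations of each edge with a follower end. Up to terms involving only leaders, this is the volume functional of [6]. The proofs below do not use this fact.

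### B. Analysis

We first prove that (2) is exact and convergent. We then turn to the necessity of its leaders and of its form.

For a fixed agent $i$, put
$$w=\frac1{z-p_i},\qquad q_j=\frac1{p_j-p_i}\quad(j\ne i),\qquad Q_i=\operatorname{conv}\{q_j:j\ne i\}.$$
No three of the $q_j$ are collinear, and
$$\alpha_{ij}(z)=\arg(q_j-w)-\arg q_j.\tag{4}$$
Let $\delta_{jk}(w)$ be the distance from $w$ to the line $q_jq_k$, which is the image of the circle through $p_i,p_j,p_k$. By (4),
$$\big|\sin\big(\alpha_{ij}(z)-\alpha_{ij}(p_k)\big)\big|=\frac{\delta_{jk}(w)}{|w-q_j|}.\tag{5}$$

**Lemma III.1.** Under Assumption II.1:

(a) The faces containing $i$ correspond to the sides of $Q_i$, and the neighbors of $i$ in $\mathcal G_D$ correspond to its vertices.

(b) We have $i\notin\mathcal L(z)$ if and only if $w\in\operatorname{int}Q_i$.

(c) We have $|\mathcal L(z)|\ge3$. For every nonempty connected set $\Omega$ of targets, $\mathcal L(\Omega)$ induces a connected subgraph of $\mathcal G_D$.

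*Proof.* Part (a) follows by inversion at $p_i$. So does (b), because a nonzero affine function vanishing at $w$ and nonnegative on $Q_i$ exists exactly when $w\notin\operatorname{int}Q_i$.

By inversion at $z$, the set $\mathcal L(z)$ indexes those points $1/(p_j-z)$ that lie on the boundary of their convex hull. No four of these points are collinear, so this hull is a polygon. Each side gives an $h\in\mathcal H$ that vanishes at two or three agents and is positive at the others. These agents form an edge or a face of the lifted polytope. Hence $\mathcal L(z)$ is connected and has at least three elements.

By (b), $\mathcal L(z')\subseteq\mathcal L(z)$ for $z'$ near $z$. The component of $\mathcal L(\Omega)$ containing $\mathcal L(z)$ is therefore locally constant in $z$, and so constant on $\Omega$. ∎

**Lemma III.2.** Under Assumption II.1 and the law (2), every agent $i\notin\mathcal L(z)$ is balanced at $z$.

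*Proof.* Traverse $Q_i$ counterclockwise, and let $q_l,q_j,q_k$ be consecutive vertices. The interior angle at $q_j$ is less than $\pi$ and runs counterclockwise from the direction of $q_k$ to that of $q_l$. By (4), it corresponds to $I_{ij}$, and $a_{ij}=\alpha_{ij}(p_k)$. Since $w\in\operatorname{int}Q_i$, we get $\alpha_{ij}(z)\in I_{ij}$. Now (5) gives
$$f_{ij}(\alpha_{ij}(z))=\log\delta_{jk}(w)-\log\delta_{lj}(w).$$
The sum over the vertices of $Q_i$ telescopes to zero. ∎

The last step is the trigonometric form of Ceva's theorem for a polygon. The next lemma rules out twisted states, in which the error winds around a cycle of the graph. Put $\varepsilon_0=\pi-\max\phi_{ij}>0$, and let $\mathcal E_F$ be the set of edges with at least one follower end. When $\mathcal L\supseteq\mathcal L(z)$, Lemma III.2 lets us write
$$\alpha_{ij}(z)=a_{ij}+x_{ij}^*,\qquad 0<x_{ij}^*<\phi_{ij}\qquad(ij\in\mathcal E_F).$$

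**Lemma III.3.** Let Assumption II.1 hold, and let $\mathcal L\supseteq\mathcal L(z)$ induce a connected subgraph of $\mathcal G_D$. Let $\theta$ be admissible, with leader errors $e_l\in[-\varepsilon_0,\varepsilon_0]$. Then these numbers extend to a vector $e\in\mathbb R^n$ such that $\theta=\theta^*(z)+e$ modulo $2\pi$ and
$$0<x_{ij}^*+e_j-e_i<\phi_{ij}\qquad(ij\in\mathcal E_F).\tag{6}$$

*Proof.* On $\mathcal E_F$, write $\theta_j-\theta_i=a_{ij}+x_{ij}$ with $0<x_{ij}<\phi_{ij}$, and set $\omega_{ij}=x_{ij}-x_{ij}^*$. On edges between leaders set $\omega_{ij}=e_j-e_i$. Then $\omega_{ji}=-\omega_{ij}$, and $\omega_{ij}$ equals the difference of the errors of $j$ and $i$ modulo $2\pi$. Its sum around any face is therefore a multiple of $2\pi$. We show that this sum is zero.

For a face with three leaders this is immediate. For a face with exactly two leaders, the absolute value of the sum is less than $2\max\phi_{ij}+2\varepsilon_0=2\pi$.

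In the remaining case all three edges belong to $\mathcal E_F$. Order the face as $(i,j,k)$ so that the other agents lie to the left of the circle traversed through $p_i,p_j,p_k$. The Möbius map
$$\mu(\zeta)=\frac{\zeta-p_j}{\zeta-p_i}\cdot\frac{p_k-p_i}{p_k-p_j}$$
sends these points to $\infty,0,1$, and so sends the other agents into the upper half-plane. As $\arg\mu(p_l)=\alpha_{ij}(p_l)-\alpha_{ij}(p_k)$, we obtain $a_{ij}=\alpha_{ij}(p_k)$. The same holds cyclically, so
$$a_{ij}+a_{jk}+a_{ki}=\arg\frac{(p_k-p_j)(p_i-p_k)(p_j-p_i)}{(p_k-p_i)(p_i-p_j)(p_j-p_k)}=\pi\pmod{2\pi}.$$
Thus $x_{ij}+x_{jk}+x_{ki}$ is congruent to $\pi$. It lies in $(0,3\pi)$, so it equals $\pi$. The same is true of $x^*$, and the sum of $\omega$ vanishes.

The faces form a sphere, so their boundaries generate all cycles. Hence $\omega_{ij}=\tilde e_j-\tilde e_i$ for some $\tilde e\in\mathbb R^n$. Since the leaders are connected, we can add a constant to obtain $\tilde e_l=e_l$ on $\mathcal L$. Since $\mathcal G_D$ is connected, $\tilde e$ then represents every error modulo $2\pi$. It satisfies (6) by construction. ∎

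We can now prove convergence. Take the Laplacian of $\mathcal G_D$ with weights $\kappa_{ij}$ and delete the rows and columns of the leaders. Its smallest eigenvalue $\lambda$ is positive, because $\mathcal G_D$ is connected.

**Theorem 1.** Let Assumption II.1 hold and let $z$ be any target. Let $\mathcal L\supseteq\mathcal L(z)$ induce a connected subgraph of $\mathcal G_D$, as $\mathcal L=\mathcal L(z)$ does. Suppose that the leaders hold constant headings, with errors at most $\varepsilon\le\varepsilon_0$ in absolute value.

Then every solution of (2) with an admissible initial state stays admissible and converges exponentially, with rate at least $\lambda$. The limit depends only on the leaders' headings, and all its errors are at most $\varepsilon$ in absolute value. In particular, if the leaders point at $z$, then $\theta(t)\to\theta^*(z)$.

*Proof.* Use the coordinates $e$ of Lemma III.3. With the leader errors fixed, (6) defines a bounded open convex set $\mathcal D$ of follower errors. Put $s_{ij}=e_j-e_i$ and
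$$g_{ij}(s)=f_{ij}(\alpha_{ij}(z)+s)-f_{ij}(\alpha_{ij}(z)).$$
By Lemma III.2, the law reads $\dot e_i=X_i(e):=\sum_jg_{ij}(s_{ij})$. For $e,e'\in\mathcal D$, the antisymmetry of the couplings and (3) give
$$-\langle X(e)-X(e'),e-e'\rangle=\sum_{ij\in\mathcal E_F}\big(g_{ij}(s_{ij})-g_{ij}(s'_{ij})\big)(s_{ij}-s'_{ij})\ \ge\ \lambda\|e-e'\|^2.\tag{7}$$
It follows that $\langle v,DX(e)v\rangle\le-\lambda\|v\|^2$ for all $v$. Write $M=\|X(e(0))\|$. While the solution exists, $\frac d{dt}X=DX\,X$, and hence
$$\|X(e(t))\|\le M\exp(-\lambda t),\qquad\|e(t)-e(0)\|\le M/\lambda.$$

With $e=e(t)$ and $e'=e(0)$, the sum in (7) is therefore at most $2M^2/\lambda$. Each of its terms is nonnegative and tends to infinity as $s_{ij}$ approaches an end of the interval allowed by (6). So the solution stays in a compact subset of $\mathcal D$. It exists for all time and converges to a zero $\bar e\in\mathcal D$ of $X$. By (7), this zero is unique and
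$$\|e(t)-\bar e\|\le\exp(-\lambda t)\,\|e(0)-\bar e\|.$$

Suppose that a follower attains the maximum of $\bar e$ over all agents. Since $g_{ij}(s)$ has the sign of $s$, all its neighbors attain the maximum too. Repeating this step, we reach a leader. The minimum is treated in the same way, which proves the error bound. ∎

To show that these leaders are needed, we allow any mechanism, even a centralized or dynamic one, whose final follower headings are a function $\Phi(\theta_{\mathcal L})$ of the leader headings. The domain of $\Phi$ is assumed open and invariant under a common rotation. We call such a protocol:

- *frame-free* if $\Phi(\theta_{\mathcal L}+c\mathbf 1)=\Phi(\theta_{\mathcal L})+c\mathbf 1$ for all $c$;
- *exact on $\Omega$* if $\Phi_i(\theta^*_{\mathcal L}(z))=\theta_i^*(z)$ for all followers $i$ and all $z\in\Omega$;
- *non-amplifying on $\Omega$* if, for each $z\in\Omega$ and all sufficiently small leader errors, no follower's absolute error exceeds the largest absolute leader error.

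**Theorem 2.** Let Assumption II.1 hold and let $\Omega$ be a nonempty connected open set of targets. A frame-free protocol with leaders $\mathcal L$ that is exact and non-amplifying on $\Omega$ exists if and only if $\mathcal L\supseteq\mathcal L(\Omega)$.

*Proof.* For sufficiency, run (2) with leaders $\mathcal L(\Omega)$ and ignore the information held by any other leaders. These leaders are connected by Lemma III.1. The admissible states form an open rotation-invariant set containing $\theta^*(z)$ for every $z\in\Omega$. Since (2) commutes with common rotations, the limit in Theorem 1 is the required protocol.

Conversely, suppose that $i\in\mathcal L(z)\setminus\mathcal L$ for some $z\in\Omega$. By Lemma III.1(b), we may move $z$ slightly within $\Omega$ so that $w\notin Q_i$. Some affine function then vanishes at $w$ and is positive on $Q_i$. It gives an $h\in\mathcal H$ that vanishes at $z$ and $p_i$ and is positive at all other agents. By inversion at $z$, there are $c\in\mathbb R$ and $v\in\mathbb C$ such that, for every $j$,
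$$y_j:=\frac{h(p_j)}{|p_j-z|^2}=c+\operatorname{Im}\frac v{z-p_j}=c+\frac d{dt}\theta_j^*(z+tv)\Big|_{t=0}.$$
Here $y_i=0$, and $y_j>0$ for $j\ne i$.

Let $Y=\max_jy_j$, and give the leaders the headings $\theta_j^*(z+tv)+(c-Y)t$. For small $t$, an exact frame-free protocol assigns the followers headings given by the same formula. Relative to the target $z$, agent $j$ then has error $(y_j-Y)t+O(t^2)$. We have $|y_j-Y|<Y$ for every leader, whereas $|y_i-Y|=Y$. Thus arbitrarily small leader errors are amplified. ∎

Next we find all couplings that can balance an agent on an open set of targets.

**Lemma III.4.** Let Assumption II.1 hold and fix an agent $i$. Let $\Omega$ be a nonempty connected open set of targets, and let $F_{ij}$ be continuous on $\alpha_{ij}(\Omega)$ for each $j\ne i$. Then $i$ is balanced throughout $\Omega$ if and only if, on these sets,
$$F_{ij}(\alpha)=d_j+\sum_{k\ne i,j}c_{jk}\log\big|\sin(\alpha-\alpha_{ij}(p_k))\big|,\tag{8}$$
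where
$$\sum_jd_j=0,\qquad c_{jk}=-c_{kj},\qquad\sum_kc_{jk}=0,$$
and $c_{jk}=0$ whenever the circle through $p_i,p_j,p_k$ meets $\Omega$. Terms with zero coefficient are omitted. The coefficients in (8) are determined by the restriction of $F_{ij}$ to any interval.

*Proof.* By (5) and the zero row sums, (8) gives
$$F_{ij}(\alpha_{ij}(z))=d_j+\sum_kc_{jk}\log\delta_{jk}(w).\tag{9}$$
Summing over $j$ proves sufficiency. The derivative of (8) is a combination of cotangents with distinct poles modulo $\pi$, which proves uniqueness of the coefficients.

For necessity, let $W$ be the image of $\Omega$ in the $w$-plane, and put $G_j(w)=F_{ij}(\alpha_{ij}(z))$. First take a disk $B\subset W$ that misses all the lines $q_jq_k$. On the cone $\{(t,\xi)\in\mathbb R\times\mathbb C:t>0,\ \xi/t\in B\}$, the functions $G_j(\xi/t)$ sum to zero. By (4), the $j$th of them has the form $u_j(\arg\eta)$, where $\eta=tq_j-\xi$.

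Let $\partial_k$ be the derivative along $(1,q_k)$, in the sense of distributions. These operators commute, and $\partial_k$ annihilates the $k$th function. On functions of $\eta$, it acts as the directional derivative $D_{q_j-q_k}$. Applying $\prod_{k\ne i,j}\partial_k$ to the sum gives
$$\prod_{k\ne i,j}D_{q_j-q_k}\,u_j(\arg\eta)=0.\tag{10}$$
In polar coordinates $(r,\varphi)$ for $\eta$, the unit derivative in direction $\psi$ sends $r^{-m}u(\varphi)$ to
$$-r^{-m-1}\big(\sin(\varphi-\psi)\,u'+m\cos(\varphi-\psi)\,u\big).$$
So (10) is a linear ordinary differential equation of order $n-2$ with smooth coefficients. Its leading coefficient is a nonzero multiple of $\prod_k\sin(\varphi-\psi_k)$, where $\psi_k=\arg(q_j-q_k)$. This does not vanish, by the choice of $B$. The distributional solutions are therefore smooth and form a space of dimension $n-2$.

Constants solve (10). So does $\sum_kc_k\log|\sin(\varphi-\psi_k)|$ when $\sum_kc_k=0$. Indeed, it equals $\sum_kc_k\log|r\sin(\varphi-\psi_k)|$, whose $k$th term is constant in direction $\psi_k$. These solutions span $1+(n-3)$ dimensions, so there are no others. Thus (8) and (9) hold over $B$, with zero row sums. Summing (9) shows that $\sum_{j<k}(c_{jk}+c_{kj})\log\delta_{jk}$ is constant on $B$. The gradients of its terms are rational functions with poles on distinct lines, so $c_{jk}=-c_{kj}$.

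It remains to compare different disks. By uniqueness, the matrix $c$ is locally constant off the lines. Cross the line $q_jq_k$ at a point of $W$ that lies on no other line. For $l\ne j,k$, the ray from $q_l$ through this point crosses transversally. The same germ of $F_{il}$ is therefore used on both sides, and row $l$ is unchanged. By antisymmetry, only $c_{jk}=-c_{kj}$ could change, and the zero row sums prevent this. Removing the finitely many intersections of lines leaves $W$ connected, so $c$ is the same everywhere.

If the line $q_jq_k$ meets $W$, local boundedness of $G_j$ forces $c_{jk}=0$. Then $G_j-\sum_kc_{jk}\log\delta_{jk}$ is continuous on $W$ and locally constant off the lines. It is therefore a single constant $d_j$, and balance gives $\sum_jd_j=0$. ∎

**Theorem 3.** Let Assumption II.1 hold. Consider a law (1) with continuous couplings on any directed graph. Suppose that each agent is balanced at every target of which it is not a natural neighbor. Then there are real gains $\gamma_i$, and constants $d_{ij}$ with $\sum_jd_{ij}=0$, such that
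$$F_{ij}=\gamma_if_{ij}+d_{ij}\ \text{ on }I_{ij}\quad(ij\in\mathcal G_D),\qquad F_{ij}=d_{ij}\ \text{ on }\mathbb S\quad(ij\notin\mathcal G_D).$$
Thus, on admissible states, the law is (2) with one gain per agent.

*Proof.* Apply Lemma III.4 to $\Omega_i=\{z:i\notin\mathcal L(z)\}$. Its image $W$ is $\operatorname{int}Q_i$ minus finitely many points, which is open and connected. By (4), $\alpha_{ij}(\Omega_i)$ equals $I_{ij}$ if $q_j$ is a vertex of $Q_i$, and equals $\mathbb S$ otherwise.

The only lines $q_jq_k$ that miss $W$ are those containing the sides of $Q_i$. Hence $c$ is supported on the boundary cycle of $Q_i$. By antisymmetry and the zero row sums, it takes a single value $\gamma_i$ on all counterclockwise sides. Formula (8) now gives the claim. ∎

Finally, we return to the cascade structure used in [1]. If amplification is accepted and the target region is restricted, three leaders can suffice.

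**Theorem 4.** Let Assumption II.1 hold. Consider a directed acyclic graph whose vertices without in-neighbors are the leaders and point at the target. Let $z_0\in\mathbb C\cup\{\infty\}$ lie on no circle through three agents. The following are equivalent:

(a) Some continuous couplings make $\theta^*(z)$ an asymptotically stable equilibrium of (1) for every target $z$ in a neighborhood of $z_0$.

(b) Every follower has at least three in-neighbors.

In that case, the couplings can be chosen smooth on $\mathbb S$ so that, for each target in a neighborhood of $z_0$, almost all initial follower headings converge to $\theta^*(z)$.

*Proof.* Suppose that (a) holds and that follower $i$ has at most two in-neighbors. Apply Lemma III.4 on a small disk of targets. The matrix $c$ is supported on at most two indices, so its zero row sums force $c=0$. Then $\dot\theta_i=0$ near $\theta^*(z)$, which contradicts asymptotic stability.

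Now assume (b). For a follower $i$, choose three in-neighbors, relabel them $1,2,3$, and set its other couplings to zero. Define $F_j$ by (8), with $d_j=0$ and $c_{12}=c_{23}=c_{31}=1$. These functions are smooth near $\alpha_j^0=\alpha_{ij}(z_0)$ and balance $i$ near $z_0$. For $z_0=\infty$, we use (4) at $w_0=0$.

Put $\sigma_j=F_j'(\alpha_j^0)$. This is the difference of the cotangents of two angles that are distinct modulo $\pi$, so $\sigma_j\ne0$. Differentiating the balance identity with respect to $w$ gives
$$\sum_{j=1}^3\frac{\sigma_j}{w_0-q_j}=0.$$
If also $\sum_j\sigma_j=0$, the three points $1/(w_0-q_j)$ would be collinear. Then $z_0$ would lie on the circle through the three in-neighbors, which is excluded. Changing the sign of $c$ if necessary, we may therefore assume that $H(s)=\sum_jF_j(\alpha_j^0-s)$ satisfies $H(0)=0$ and $H'(0)<0$.

Extend the germ of $H$ at $0$ to a smooth function on $\mathbb S$ with exactly one further zero, which is simple. Extend the germs of $F_2$ and $F_3$ smoothly to $\mathbb S$, and extend that of $F_1$ by
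$$F_1(\alpha_1^0-s)=H(s)-F_2(\alpha_2^0-s)-F_3(\alpha_3^0-s).$$
For $z$ near $z_0$, the function $H_z(s)=\sum_jF_j(\alpha_{ij}(z)-s)$ vanishes at $0$ and is $C^1$-close to $H$. It thus has exactly two zeros, both simple: the attracting zero $0$ and a repelling zero. Choose one neighborhood of $z_0$ that works for all followers. The Jacobian at $\theta^*(z)$ is triangular with negative diagonal, which proves (a) and shows that the basin of attraction is open.

We finish by induction along an acyclic order. Fix initial headings of the earlier agents for which they converge to the target. The error of $i$ then obeys $\dot s=H_z(s)+R(t,s)$, where $R$ and $\partial_sR$ tend to zero uniformly. Outside any neighborhood of the two zeros, the velocity eventually has the sign of $H_z$ and is bounded away from zero. So every solution converges to one of the zeros. At most one converges to the repelling zero, since two distinct solutions staying near it would separate exponentially. Hence at most one value of $\theta_i(0)$ fails, and Fubini's theorem completes the induction. ∎

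When no three agents are collinear, the choice $z_0=\infty$ covers all sufficiently distant targets, in all directions.

### C. Discussions

**The singularities of the couplings.** Take $\Omega$ in Lemma III.4 to be the set of all targets. Then $c=0$, so only constant couplings can balance an agent everywhere. Formula (8) also shows that a nonconstant coupling that is real-analytic on all of $\mathbb S$ cannot take part in balancing an agent on an open set. In particular, no fixed offsets make the sine law of [1] exact on an open set of targets.

**The number of leaders.** If the agents and $z$ together satisfy Assumption II.1, inversion at $z$ shows that $\mathcal L(z)$ is the neighbor set of $z$ in the Delaunay graph of these $n+1$ points. That graph has $3(n+1)-6$ edges. Suppose that the agents and the target are drawn independently from one density. By symmetry, the expected number of leaders is $6-12/(n+1)$, which is less than six for every $n$.

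**The initial state and moving targets.** Theorem 1 requires an admissible initial state. If $p_i$ is interior to the convex hull of the agents, then $0\in\operatorname{int}Q_i$, and so $0\in I_{ij}$. When the agents on the hull are the leaders, nearly parallel headings are therefore admissible. This gives a starting state for distant targets.

The network can also follow a slow target through the array while the leaders change. Let $z(t)$ be a $C^1$ path of targets with speed at most $\nu$. Suppose that agent $i$ is a follower only while $z(t)$ lies in a fixed compact subset of $\Omega_i$, and that there are finitely many changes in each bounded time interval. Leaders point exactly at $z(t)$, a new leader resets its heading, and initially all errors are zero.

By compactness, the $x_{ij}^*$ on $\mathcal E_F$ stay a distance $m>0$ from the ends of their intervals, and the followers satisfy $\|\dot\theta^*\|\le C\nu$ for a constant $C$. Let $\lambda_0$ be the least $\lambda$ over the leader sets used. Inequality (7), with $e'=0$, gives
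$$\tfrac12\tfrac d{dt}\|e\|^2\le-\lambda_0\|e\|^2+C\nu\|e\|,$$
and resets do not increase $\|e\|$. If $C\nu/\lambda_0<m/2$, the state therefore remains admissible and $\|e(t)\|\le C\nu/\lambda_0$ for all $t$.

## IV. EXAMPLES

Both examples are computed by hand. First, place three leaders at the cube roots of unity and a follower at the origin. Its three arcs all equal $(-\pi/6,\pi/6)$, and its coupling is
$$f(\alpha)=\log\frac{1+\sqrt3\tan\alpha}{1-\sqrt3\tan\alpha}.$$
The inverted triangle has inradius $1/2$, so Theorem 1 covers every target with $|z|>2$. For the target $(0,3)$, the three values of $\tan\alpha$ are $1/3$, $-1/(6-\sqrt3)$ and $-1/(6+\sqrt3)$. The couplings sum to
$$\log\left(\frac{3+\sqrt3}{3-\sqrt3}\cdot\frac{3-\sqrt3}3\cdot\frac3{3+\sqrt3}\right)=0.$$
The sine law with zero set points would instead align the follower with the sum of the leaders' heading vectors, missing the target by about $0.8^\circ$.

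Next, take an agent of the unit square grid with its four nearest neighbors. The grid violates Assumption II.1, but the telescoping argument of Lemma III.2 applies to the square formed by the four inverted neighbors. The arcs are $(-\pi/4,\pi/4)$, and
$$f(\alpha)=\log\frac{1+\tan\alpha}{1-\tan\alpha}=\operatorname{artanh}(\sin2\alpha).$$
This one odd function, used on all four edges, balances the agent at every target farther than $\sqrt2$ from it.

## V. CONCLUSIONS

For planar agents with no four on a circle, the target-dependent angles of [1] can be replaced by fixed couplings on the Delaunay graph, with the natural neighbors of the target as leaders. On open sets of targets, these leaders are necessary for exact frame-free pointing without error amplification. If every target is to be served with these leaders, the continuous pairwise law is unique up to gains.

Convergence of the Delaunay law was proved on its domain of definition. Almost global convergence was obtained only for acyclic graphs and restricted target regions. Whether both features can be combined on large regions, and what replaces these couplings in three dimensions, are left open.
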